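# A short proof of the risk bound for Gaussian radial basis mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinda, Klusowski and Barron studied penalized maximum likelihood, exact or greedy, over equal-weighted Gaussian mixtures with unconstrained means. Their main theorem says that the Bhattacharyya risk exceeds the relative entropy from the truth to the set of all mixtures by at most order $(\log n)^2/\sqrt n$. We give a short, self-contained proof of every conclusion of that theorem, with the same penalty and no loss in the constants.

The main observation is that a Gaussian mixture is exactly the average of slightly narrower mixtures with randomly perturbed means. Jensen's inequality can therefore replace both the discretization of the parameter space and the continuity estimates for the loss. The argument also weakens the tail hypothesis, removes a term from the risk bound, sharpens the deviation inequality, and gives consistency for polynomially small component scales.

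## 1 Introduction

The analysis of greedy approximation by Jones [1992] and Barron [1993] rests on a simple comparison: the best next term does at least as well as a randomly drawn one. Li [1999] and Li and Barron [2000] carried this idea to mixture density estimation, for families with bounded density ratios. To pass from likelihood to risk they used the minimum description length method of Barron and Cover [1991], which bounds the risk of a penalized maximum likelihood estimator (MLE) by its expected coding redundancy. That method sums over a countable model. Its extensions to continuous parameters compare the estimator with points of a grid; see Barron et al. [2008] and Chatterjee and Barron [2014].

Brinda, Klusowski and Barron, whose paper we cite as [BKB], removed the boundedness assumption for *Gaussian radial basis mixtures* (GRBMs), the equal-weighted mixtures of $N(\mu,\sigma^2I_d)$ distributions. Their proof of the risk bound [BKB, Thm 3.1] uses ten lemmas, along with results from the theses of Li [1999] and Brinda [2018]. It places a grid in each model, sums a pseudo-penalty over the grids, and controls the effect of rounding by differentiating the loss and applying a stochastic ordering.

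We average over a continuous prior instead. The change of measure that permits this is the standard Donsker–Varadhan inequality, developed for density estimation by Zhang [2006, Lem 2.1]. Chérief-Abdellatif and Alquier [2018] applied it to variational posteriors for mixtures. It bounds the average loss of a *randomized* estimator, so one must still return to the MLE. Gaussian perturbations serve that purpose for linear problems in Langford and Shawe-Taylor [2002] and Catoni and Giulini [2017]. Our addition, which we have not seen elsewhere, is to subtract the variance of the perturbation from the variance of the components. The randomized density then averages to the estimated density, and convexity of the loss returns us to the MLE at no cost.

Section 2 bounds the expected redundancy, following the plan of Li and of [BKB] with a shorter one-step estimate. Section 3 states the risk theorem and the inequality that replaces the grids, and Section 4 comments on the scope of the method. All proofs are collected after Section 4. They use none of the cited results.

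## 2 Expected redundancy of equal-weighted mixtures

Let $X,X_1,\dots,X_n$ be iid from a distribution $P$ on $\mathbb R^d$ with Lebesgue density $p$ and finite second moment. Put
$$m:=\mathbb EX,\qquad R:=\max_i\|X_i-m\|.$$
Let $\Phi=\{\phi_\mu:\mu\in\mathbb R^d\}$ be the family of $N(\mu,\sigma^2I_d)$ densities. A probability measure $Q$ on $\mathbb R^d$ defines a mixture $\bar\Phi_Q$ with density $\bar\phi_Q:=\mathbb E_{\mu\sim Q}\phi_\mu$. We write $D$ for relative entropy and $D(P\|\mathcal C(\Phi)):=\inf_QD(P\|\bar\Phi_Q)$. The complexity constants of Li and of [BKB] are
$$c_Q^2(P):=\mathbb E\,\kappa_Q(X),\qquad C_Q^2(P):=\mathbb E\,\frac{\|X-m\|^2}{\sigma^2}\kappa_Q(X),\qquad\text{where }\kappa_Q:=\frac{\mathbb E_{\mu\sim Q}\phi_\mu^2}{\bar\phi_Q^2}\ge1 .$$

For $\theta=(\mu_1,\dots,\mu_k)$, the GRBM $P_\theta$ has density $p_\theta:=\frac1k\sum_j\phi_{\mu_j}$. The *exact* $k$-component MLE maximizes the likelihood over all $k$ means at once. The *greedy* MLE chooses each $\mu_j$ in turn to maximize the likelihood of $(\mu_1,\dots,\mu_j)$, keeping the earlier means fixed. We write $\hat\theta_k$ for either one, with ties broken measurably.

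**Theorem 2.1.** *Fix the data and $Q$, and let $\hat\theta_k=(\mu_1,\dots,\mu_k)$ be the greedy MLE. Suppose that $L_i\ge0$ and $\bar\phi_Q(X_i)\le e^{L_i}\phi_{\mu_j}(X_i)$ for all $i\le n$ and $j\le k$. Then*
$$\frac1n\sum_i\log\frac{\bar\phi_Q(X_i)}{p_{\hat\theta_k}(X_i)}\le\frac{(1+\log k)\,b}{k},\qquad\text{where } b:=\frac1n\sum_i(1+L_i)\kappa_Q(X_i).$$

The fitted means always lie in the closed ball $B(m,R)$. This supplies the $L_i$ and leads to a bound in expectation.

**Corollary 2.2.** *For the exact or greedy MLE, and for every $k$ and $Q$,*
$$\mathbb E\,\frac1n\sum_i\log\frac{p(X_i)}{p_{\hat\theta_k}(X_i)}\le D(P\|\bar\Phi_Q)+\frac{1+\log k}{k}\left[\Big(1+\frac{2\,\mathbb ER^2}{\sigma^2}\Big)c_Q^2(P)+2C_Q^2(P)\right].$$

## 3 Risk of the penalized estimator

The penalized MLE is $\hat\theta:=\hat\theta_{\hat k}$, where $\hat k$ maximizes
$$\sum_i\log p_{\hat\theta_k}(X_i)-\mathbb L(k),\qquad \mathbb L(k):=3dk\log(4nk).$$
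Its loss is the Bhattacharyya divergence $D_B(P,P_\theta):=-2\log\int\sqrt{p\,p_\theta}$. Define
$$\eta_Q^2(P):=\Big(1+\frac{\sigma_P^2}{\sigma^2}\Big)c_Q^2(P)+C_Q^2(P),$$
$$\eta_\Phi^2(P):=\lim_{\epsilon\downarrow0}\,\inf\big\{\eta_Q^2(P):D(P\|\bar\Phi_Q)\le D(P\|\mathcal C(\Phi))+\epsilon\big\},$$
where $\sigma_P>0$ is a constant for which we assume
$$\mathbb E\exp\frac{\|X-m\|^2}{5d\sigma_P^2}\le e.\tag{1}$$

The hypothesis printed in [BKB] is that $\mathbb Ee^{t\|X-m\|}\le e^{\sigma_P^2t^2/2}$ for all $t\ge0$. Letting $t\downarrow0$ shows that only point masses satisfy it, which is why we work under the weaker condition (1). With the same $\sigma_P$, (1) follows from the printed hypothesis even if its right side is doubled. It also follows from the usual subgaussian condition that $\mathbb Ee^{\langle t,X-m\rangle}\le e^{\sigma_P^2\|t\|^2/2}$ for all $t\in\mathbb R^d$.[^1]

**Theorem 3.1.** *Let $\hat\theta$ be the exact or greedy penalized MLE, and assume (1).*

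*(a) The risk satisfies*
$$\mathbb ED_B(P,P_{\hat\theta})\le D(P\|\mathcal C(\Phi))+\frac{12d(1+\log n)^2}{\sqrt n}\Big[\eta_\Phi^2(P)+\sigma_P^2+\frac1{\sigma^2}+1\Big].$$

*(b) The difference*
$$D_B(P,P_{\hat\theta})-\frac1n\left[\sum_i\log\frac{p(X_i)}{p_{\hat\theta}(X_i)}+\mathbb L(\hat k)+2R^2+\frac{2d}{\sigma^2}\right]$$
*exceeds $t$ with probability at most $e^{-nt/2}$, for every $t\ge0$.*

*(c) Suppose also that there are $C_P,\alpha>0$ with $D(X\|X+x)\le C_P\|x\|^\alpha$ for all $x$. Then (a) holds with $\sigma^\alpha C_P\mathbb E\|Z\|^\alpha$ in place of $D(P\|\mathcal C(\Phi))$, where $Z\sim N(0,I_d)$.*

*(d) Under the assumption of (c), $\mathbb ED_B(P,P_{\hat\theta})\to0$ whenever $\sigma=\sigma_n\to0$ and $\sigma^{d+2}\sqrt n/(\log n)^2\to\infty$. This includes $\sigma\asymp(\log n)^{-1/8}$.*

These statements contain [BKB, Thm 3.1]. There, the brackets in (a) and (c) have the additional term $\mathbb E\|\widetilde X-m\|$, where $\widetilde X$ has density proportional to $\sqrt p$. In (b), our remainder $(2R^2+2d/\sigma^2)/n$ replaces their larger one,[^2]
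$$\frac{3d}{\sqrt n}\Big[R^2+\frac1{\sigma^2}+\mathbb E\|\widetilde X-m\|+1\Big].$$

The link between redundancy and loss is the following inequality, which holds simultaneously for all candidate mixtures and does not require (1).

**Theorem 3.2.** *There is a positive function $S$ of the data, with $\mathbb ES=1$, such that almost surely, for every $k$ and every $\theta\in B(m,R)^k$,*
$$nD_B(P,P_\theta)\le\sum_i\log\frac{p(X_i)}{p_\theta(X_i)}+\mathbb L(k)+2R^2+\frac{2d}{\sigma^2}+2\log S.$$

## 4 Discussion

The term $\mathbb E\|\widetilde X-m\|$ enters [BKB] through the derivative of $D_B$ with respect to the means. It disappears here because our perturbation can only increase the loss on average, so no derivative is needed. That step depends on the Gaussian convolution identity, and we make no claim for the other elliptical families that [BKB] proposes for future work.

Theorem 2.1, by contrast, uses nothing specific to Gaussians. It is the equal-weight case of [BKB, Thm 2.1] for an empirical target, with the same constant. That paper also considers unequal weights, which play no part in its risk theorem and are not treated here.

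## Proofs

We begin with a version of the one-step estimate of Li [1999] and [BKB].

**Lemma 4.1.** *Let $W\ge0$ have mean $1$ and finite variance. If $0<\lambda\le\frac12$ and $L\ge\max(\ell,0)$, then*
$$-\mathbb E\log\big((1-\lambda)e^{-\ell}+\lambda W\big)\le(1-\lambda)\ell+\lambda^2(1+L)\,\mathbb EW^2.$$

*Proof.* Put $V:=1-\lambda+\lambda W\ge\frac12$. Concavity of the logarithm, with weights $(1-\lambda)/V$ and $\lambda W/V$ on the points $e^{-\ell}$ and $1$, gives
$$-\log\big((1-\lambda)e^{-\ell}+\lambda W\big)\le-\log V+\frac{(1-\lambda)\ell}{V}.$$
On the right, substitute
$$-\log V\le(1-V)+(1-V)^2,\qquad \frac1V=1+(1-V)+\frac{(1-V)^2}{V}.$$
The first of these is the standard inequality $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. Now take expectations, using $\mathbb E(1-V)=0$, $(1-\lambda)\ell/V\le L$ and $\mathbb E(1-V)^2\le\lambda^2\mathbb EW^2$. □

*Proof of **Theorem 2.1**.* Let $D_j$ be the left side of the claim with $\hat\theta_j$ in place of $\hat\theta_k$. For $j\le k$ its $i$th summand is at most $L_i$, so in particular $D_1\le b$. For $2\le j\le k$, the greedy choice of $\mu_j$ does at least as well as a random $\mu\sim Q$. Apply Lemma 4.1 at each $X_i$ with
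$$\lambda=\frac1j,\qquad W=\frac{\phi_\mu(X_i)}{\bar\phi_Q(X_i)},\qquad \ell=\log\frac{\bar\phi_Q(X_i)}{p_{\hat\theta_{j-1}}(X_i)},\qquad L=L_i.$$
Averaging over $i$ and multiplying by $j$ gives $jD_j\le(j-1)D_{j-1}+b/j$. Hence $kD_k\le b\sum_{j\le k}1/j\le b(1+\log k)$. □

The next proof uses the projection and leave-one-out arguments of [BKB, Lems 4.4 and 4.3].

*Proof of **Corollary 2.2**.* Projecting a mean that lies outside $B(m,R)$ onto that ball moves it strictly closer to every data point, and so increases the likelihood. Thus both the exact and the greedy MLE satisfy
$$\hat\theta_k\in B(m,R)^k.\tag{2}$$
It suffices to bound the redundancy of the greedy MLE, whose likelihood is the smaller. By (2) and $\bar\phi_Q\le(2\pi\sigma^2)^{-d/2}$, Theorem 2.1 applies with $L_i=2R^2/\sigma^2$. We have $R^2\le\|X_i-m\|^2+\max_{l\ne i}\|X_l-m\|^2$, and the last term (zero if $n=1$) is independent of $X_i$. Therefore
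$$\mathbb Eb\le\Big(1+\frac{2\,\mathbb ER^2}{\sigma^2}\Big)c_Q^2(P)+2C_Q^2(P).$$
Adding $\mathbb E\log[p(X)/\bar\phi_Q(X)]=D(P\|\bar\Phi_Q)$ to the expected bound of Theorem 2.1 finishes the proof. □

*Proof of **Theorem 3.2**.* For each $k$, split the variance as $\sigma^2=s^2+\tau^2$, where
$$\tau^2:=\frac1{4n(k+\sigma^{-2})^2}\le\min\Big\{\frac{\sigma^2}{16n},\ \frac{\sigma^4}{4n},\ 1\Big\}.\tag{3}$$
In particular $2s^2\ge\sigma^2$. For $\nu\in(\mathbb R^d)^k$, let $G_\nu:=\frac1k\sum_jN(\nu_j,s^2I_d)$, with density $g_\nu$. Let $\pi_k:=N(m,kI_d)^{\otimes k}$, and define
$$F(\nu):=nD_B(P,G_\nu)-\sum_i\log\frac{p(X_i)}{g_\nu(X_i)},\qquad S:=\sum_{k\ge1}2^{-k}\int e^{F/2}\,d\pi_k.$$
Independence and the definition of $D_B$ give $\mathbb Ee^{F(\nu)/2}=1$ for each $\nu$. So $\mathbb ES=1$ by Tonelli's theorem.

Now fix data for which $S$ and all the $\log p(X_i)$ are finite, and fix $\theta=(\mu_1,\dots,\mu_k)\in B(m,R)^k$. Write $\mathbb E_\rho$ for expectation over $\nu\sim\rho:=\bigotimes_jN(\mu_j,\tau^2I_d)$. By Jensen's inequality,
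$$2^kS\ge\mathbb E_\rho\exp\Big(\frac F2-\log\frac{d\rho}{d\pi_k}\Big)\ge\exp\Big(\frac12\mathbb E_\rho F-D(\rho\|\pi_k)\Big).$$
That is,
$$n\,\mathbb E_\rho D_B(P,G_\nu)\le\sum_i\mathbb E_\rho\log\frac{p(X_i)}{g_\nu(X_i)}+2D(\rho\|\pi_k)+k\log4+2\log S.\tag{4}$$
We bound the three terms that involve $\rho$.

*The loss.* Variances add under convolution, so $\mathbb E_\rho g_\nu=p_\theta$. Concavity of the logarithm and of the square root then gives
$$\mathbb E_\rho D_B(P,G_\nu)\ge D_B(P,P_\theta).\tag{5}$$

*The likelihood.* The map $a\mapsto\log\sum_je^{a_j}$ is convex, a fact used similarly in [BKB, Lem 4.10]. Together with $s\le\sigma$, this gives
$$\mathbb E_\rho\log g_\nu(X_i)\ge\log\frac1k\sum_j(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{\|X_i-\mu_j\|^2+d\tau^2}{2s^2}\Big).$$
Each exponent falls short of the corresponding exponent in $p_\theta(X_i)$ by
$$\frac{\tau^2}{2s^2}\Big(\frac{\|X_i-\mu_j\|^2}{\sigma^2}+d\Big)\le\frac{4R^2\tau^2}{\sigma^4}+\frac{d\tau^2}{\sigma^2}\le\frac{R^2+d}{n},$$
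by (3). Hence
$$\sum_i\mathbb E_\rho\log g_\nu(X_i)\ge\sum_i\log p_\theta(X_i)-R^2-d.\tag{6}$$

*The relative entropy.* The formula for two Gaussians, followed by (3) and $\log(1+x)\le x$, gives
$$\begin{aligned}2D(\rho\|\pi_k)&=dk\Big(\log\frac k{\tau^2}+\frac{\tau^2}k-1\Big)+\frac1k\sum_j\|\mu_j-m\|^2\\&\le dk\log(4nk^3)+2dk\log\Big(1+\frac1{k\sigma^2}\Big)+R^2\\&\le dk\log(4nk^3)+\frac{2d}{\sigma^2}+R^2.\end{aligned}\tag{7}$$

Insert (5), (6) and (7) into (4). The theorem follows because
$$dk\log(4nk^3)+k\log4+d\le dk\log(16e\,nk^3)\le\mathbb L(k).\qquad\square$$

*Proof of **Theorem 3.1**.* By (2), Theorem 3.2 applies to $\hat\theta$. Part (b) is then Markov's inequality, $\mathbb P(S>e^{nt/2})\le e^{-nt/2}$.

For (a), the definition of $\hat k$ lets us replace $\hat\theta$ on the right side of Theorem 3.2 by $\hat\theta_k$, for any fixed $k$. Since $\mathbb E\log S\le0$, Corollary 2.2 gives
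$$\begin{aligned}\mathbb ED_B(P,P_{\hat\theta})\le D(P\|\bar\Phi_Q)&+\frac{1+\log k}{k}\left[\Big(1+\frac{2\,\mathbb ER^2}{\sigma^2}\Big)c_Q^2(P)+2C_Q^2(P)\right]\\&+\frac{\mathbb L(k)+2\,\mathbb ER^2+2d/\sigma^2}{n}.\end{aligned}$$
Put $v:=5d\sigma_P^2$. By Jensen's inequality and (1),
$$\mathbb ER^2\le v\log\mathbb E\sum_ie^{\|X_i-m\|^2/v}\le5d\sigma_P^2(1+\log n),$$
so the square bracket is at most $10d(1+\log n)\eta_Q^2(P)$. Take $k=\lceil\sqrt n\rceil\le\min(n,2\sqrt n)$. Then
$$\frac{1+\log k}k\le\frac{1+\log n}{\sqrt n},\qquad\frac{\mathbb L(k)}n\le\frac{6d\log(4n^2)}{\sqrt n}\le\frac{12d(1+\log n)}{\sqrt n}.$$
Consequently, for every $Q$,
$$\mathbb ED_B(P,P_{\hat\theta})\le D(P\|\bar\Phi_Q)+\frac{12d(1+\log n)^2}{\sqrt n}\Big[\eta_Q^2(P)+\sigma_P^2+\frac1{\sigma^2}+1\Big].\tag{8}$$
Taking the infimum and limit that define $\eta_\Phi^2(P)$ proves (a).

For (c), we argue as in [BKB, Lem 4.5]. The mixture $\bar\Phi_P$ is the law of $X+\sigma Z$ with $Z$ independent of $X$, so convexity of relative entropy gives
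$$D(P\|\mathcal C(\Phi))\le D(P\|\bar\Phi_P)\le\sigma^\alpha C_P\mathbb E\|Z\|^\alpha.$$

For (d), fix $\epsilon\in(0,1)$ and use (8) with $Q=(1-\epsilon)P+\epsilon N(m,vI_d)$. The first part of $Q$ gives $\bar\phi_Q\ge(1-\epsilon)\bar\phi_P$, and so
$$D(P\|\bar\Phi_Q)\le\sigma^\alpha C_P\mathbb E\|Z\|^\alpha-\log(1-\epsilon).$$
The second part gives
$$\kappa_Q(x)\le\frac{(2\pi\sigma^2)^{-d/2}}{\bar\phi_Q(x)}\le\frac1\epsilon\Big(1+\frac v{\sigma^2}\Big)^{d/2}e^{\|x-m\|^2/(2v)}.$$
By (1), $(1+\|X-m\|^2)e^{\|X-m\|^2/(2v)}$ is integrable, so $\eta_Q^2(P)=O(\sigma^{-d-2})$ as $\sigma\to0$. The last term of (8) therefore tends to zero, and $\limsup_n\mathbb ED_B(P,P_{\hat\theta})\le-\log(1-\epsilon)$. Let $\epsilon\downarrow0$. □

## References

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

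Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

Andrew R. Barron, Cong Huang, Jonathan Q. Li, and Xi Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere University Press, 2008.

W. D. Brinda. *Adaptive Estimation with Gaussian Radial Basis Mixtures*. PhD thesis, Yale University, 2018.

W. D. Brinda and Jason M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. *IEEE Transactions on Information Theory*, 64(4):2727–2741, 2018.

[BKB] W. D. Brinda, Jason M. Klusowski, and Andrew R. Barron. Expected redundancy of mixtures from unconstrained families. Manuscript.

Olivier Catoni and Ilaria Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

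Sabyasachi Chatterjee and Andrew R. Barron. Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714, 2014.

Badr-Eddine Chérief-Abdellatif and Pierre Alquier. Consistency of variational Bayes inference for estimation and model selection in mixtures. arXiv:1805.05054, 2018.

Lee K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *The Annals of Statistics*, 20(1):608–613, 1992.

John Langford and John Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems*, volume 15, 2002.

Jonathan Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

Jonathan Q. Li and Andrew R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems*, volume 12, pages 279–285. MIT Press, 2000.

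Tong Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5):2180–2210, 2006.

[^1]: Both implications use the standard Gaussian integral, as in [BKB, Lem 4.8]. If $T\sim N(0,2/(5\sigma_P^2))$, then $\mathbb Ee^{Ty}=e^{y^2/(5\sigma_P^2)}$ and $\mathbb Ee^{\sigma_P^2T^2/2}=\sqrt{5/3}$. The doubled hypothesis, applied at $t=|T|$, thus gives $\mathbb Ee^{\|X-m\|^2/(5\sigma_P^2)}\le2\sqrt{5/3}<e$. The vector condition, applied to $d$ independent copies of $T$, bounds the same expectation by $(5/3)^{d/2}$. Jensen's inequality for the $d$th root then gives (1).

[^2]: The exponential variable in [BKB] is said to have "rate $2/n$". We read this as mean $2/n$, in agreement with the tail $e^{-nt/2}$ of Brinda and Klusowski [2018, Thm II.3]. For $n\ge2$ this is the stronger of the two readings.
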